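# Tight Lower Bounds for Expected Improvement Algorithms in Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran-The et al. (2022) bounded the cumulative regret of the points reported by two expected improvement algorithms, GP-EI and Improved-GP-EI. This criterion does not charge for exploration, so one might expect their bounds to be loose. We show that both are attained for Matérn-$\nu$ kernels on $[0,1]^d$. When $\nu>2+d/2$, we construct an objective on which, with high probability, *every one* of the first $T$ queries of GP-EI has regret $\Omega(\gamma_T/\sqrt T)$, where $\gamma_T$ is the maximum information gain. The worst-case regret of GP-EI is therefore $\Theta(\gamma_T\sqrt T)$, and no rule for selecting among its queries can improve it. For interior maximizers, the best query can be this poor, at the level of exponents, exactly when $\nu\ge 2+d/2$. For Improved-GP-EI, we match the known upper bound up to logarithms for all $\nu>1$ and $d\ge1$.

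## 1 Introduction

In Gaussian process (GP) bandit optimization, a learner makes noisy queries $x_1,x_2,\dots$ to an unknown function $f$ in a reproducing kernel Hilbert space (RKHS). In round $t$ it also reports a point $x_t^+$. Following Tran-The et al. (2022), we measure performance by
$$R_T=\sum_{t=1}^T\Delta(x_t^+),\qquad \Delta(x)=f^*-f(x),\qquad f^*=\max f .$$

Expected improvement (EI) chooses a query by comparing the posterior with an incumbent value. Wang and de Freitas (2014) took the incumbent to be the global maximum of the posterior mean. Tran-The et al. (2022) used the cheaper maximum over sampled points, and reported the point that attains it. With the posterior standard deviation scaled by about $\sqrt{\gamma_t}$, they proved $R_T=O(\gamma_T\sqrt T)$. They also gave a partitioned variant whose bound is sublinear for all Matérn kernels with $\nu>1$.

Both bounds exceed the minimax rate $\sqrt{T\gamma_T}$ (Scarlett et al., 2017) by a power of $T$. The usual argument against an over-exploring algorithm shows that many of its queries are poor (Wang and Zhang, 2026). That argument says nothing about $R_T$, because one good query can be reported in every later round. This leaves the question: *are the two bounds artifacts of the analysis, or are the reported points really this poor?* Our contributions are as follows.

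- For $\nu>2+d/2$, we show that all $T$ queries of GP-EI can have regret $\Omega(\gamma_T/\sqrt T)$. The bound $O(\gamma_T\sqrt T)$ is thus tight up to a constant.
- We locate the threshold for this phenomenon. It persists at $\nu=2+d/2$ up to an arbitrarily small power of $T$. For smaller $\nu$ and an interior maximizer, the best query is polynomially better.
- We prove that the regret exponent of Improved-GP-EI is tight throughout its range, for every admissible regular initial grid.

## 2 Preliminaries

### 2.1 Regularity Assumptions

The domain is $\mathcal X=[0,1]^d$. The kernel $k$ is Matérn with smoothness $\nu$, a fixed lengthscale, and $k(x,x)=1$. Its RKHS $H$ on $\mathbb R^d$ has norm
$$\|u\|^2\asymp\int|\hat u(\zeta)|^2(1+|\zeta|)^{2\nu+d}\,d\zeta .$$
The objective is the restriction to $\mathcal X$ of some $f\in H$ with $\|f\|\le B$. A query returns $f(x_t)+\epsilon_t$, where $\epsilon_t$ is conditionally $R$-sub-Gaussian.

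We fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge1$. Positive constants $c,C$ may change from line to line. They, and the meaning of "large", depend only on fixed parameters and never on $t$ or $T$.

### 2.2 Gaussian process bandit optimization

The regularizer $\lambda$ is constant during a run and lies in a fixed compact subset of $(0,\infty)$. This includes the choice $1+2/T$ in the proofs of Tran-The et al. (2022).

We write $\mu_t,k_t,\sigma_t$ for the posterior mean, covariance and standard deviation *before* query $t$. The covariance $k_t$ is the reproducing kernel of $H$ under the inner product
$$\langle u,v\rangle_t=\langle u,v\rangle+\lambda^{-1}\sum_{i<t}u(x_i)v(x_i).$$
We use the standard identities
$$\sigma_t(x)=\max_{\|u\|_t\le1}u(x),\tag{1}$$
$$\langle\mu_t-f,u\rangle_t=\lambda^{-1}\sum_{i<t}u(x_i)\epsilon_i-\langle f,u\rangle .\tag{2}$$
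Testing (1) with a multiple of $k(x,\cdot)$ gives $\sigma_t\ge c/\sqrt t$.

The information gain of points with kernel matrix $K$ is $\frac12\ln\det(\mathrm I+K/\lambda)$, and $\gamma_t$ is its maximum over $t$ points. If $I$ is a set of rounds, none earlier than $j$, the chain rule and the monotonicity of posterior variances give
$$\sum_{i\in I}\sigma_i^2(x_i)\le C\ln\det\big(\mathrm I+\lambda^{-1}[k_j(x_i,x_{i'})]_{i,i'\in I}\big).\tag{3}$$

**Lemma 1** (Abbasi-Yadkori, 2012; see also Whitehouse et al., 2023). *Let $g_t$ be the information gain of the first $t-1$ queries. With probability at least $1-\delta$, for all $t$,*
$$\|\mu_t-f\|_t\le\|f\|+R\sqrt{2\big(g_t+\ln(1/\delta)\big)/\lambda}.$$
*The same holds for the posterior built only from the queries that fall in a fixed set.*

### 2.3 Expected Improvement

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $\tau(z)=z\Phi(z)+\phi(z)$ and $\rho(u,v)=v\,\tau(u/v)$. Then $\partial_u\rho=\Phi(u/v)$ and $\partial_v\rho=\phi(u/v)$. Moreover,
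$$u\le\rho(u,v)\le \max(u,0)+v,\qquad ce^{-z^2}\le\tau(-z)\le e^{-z^2/2}\quad(z\ge0).\tag{4}$$

## 3 Lower Bounds for the GP-EI Algorithms

GP-EI starts at an arbitrary point. In round $t\ge2$ it sets
$$\omega_t=\sqrt{\gamma_{t-1}+1+\ln(1/\delta)},\qquad \xi_t=\max_{i<t}\mu_t(x_i),$$
and queries
$$x_t\in\arg\max_{x\in\mathcal X}\rho\big(\mu_t(x)-\xi_t,\ \omega_t\sigma_t(x)\big).$$
Ties are broken by any measurable rule based on the history. The report $x_t^+$ maximizes $\mu_t$ over the sampled points.

### 3.1 Theoretical Results

**Theorem 1.** *Let $\nu>2+d/2$, $B,R>0$ and $\delta\in(0,1)$, and let the noise be i.i.d. $\mathcal N(0,R^2)$. For every large $T$ there is a smooth $f$ with $\|f\|\le B$ and a unique maximizer, lying in $(0,1)^d$, such that with probability at least $1-\delta$,*
$$\min_{t\le T}\Delta(x_t)\ge c\,\frac{\gamma_T}{\sqrt T},\qquad\text{and hence}\qquad R_T\ge c\,\gamma_T\sqrt T .$$
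*If $\nu=2+d/2$, the same holds with $cT^{-\iota}$ in place of $c$, for any fixed $\iota>0$.*

Here $\gamma_T/\sqrt T\asymp T^{-(\nu-d/2)/(2\nu+d)}$. The next result shows that the smoothness condition is needed for the conclusion about every query.

**Theorem 2.** *Let $0<\alpha<\nu$ and $\alpha\le2$. If $\|f\|\le B$ and $f$ has a maximizer in $(0,1)^d$, then with probability at least $1-\delta$, for all large $T$, GP-EI satisfies*
$$\min_{t\le T}\Delta(x_t)\le CT^{-\alpha/(2\nu+d)}.$$

Whenever $\nu<2+d/2$, one can choose $\alpha>\nu-d/2$.

**Comparison with related algorithms.** Both theorems also hold for the global incumbent $\xi_t=\max_{\mathcal X}\mu_t$. The proofs use only that $\xi_t=\mu_t(\tilde x_t)$ for some $\tilde x_t\in\mathcal X$, and that $\xi_t\ge\max\{\mu_t(x_i),\mu_t(\tilde x_i)\}$ for $i<t$.

### 3.2 The Improved-GP-EI Algorithm

Put
$$b=\frac{d+1}{d+2\nu},\qquad q=\frac{bd}{1+bd},\qquad \omega=\sqrt{\ln T\ln\ln T}.$$
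Improved-GP-EI maintains a cover of $\mathcal X$ by closed cubes, which we call cells. We start it from any regular grid with $O(T^q)$ cells, possibly the single cell $\mathcal X$.

Each cell $Q$ computes $\mu^Q,\sigma^Q$ and an incumbent $\xi^Q$ from the $n_Q$ observations that it contains. The query maximizes $\rho(\mu^Q(x)-\xi^Q,\omega\sigma^Q(x))$ over pairs $(Q,x)$ with $x\in Q$. Afterwards, each cell with
$$n_Q+1>\mathrm{cap}(Q):=\mathrm{diam}(Q)^{-1/b}$$
is split into $2^d$ equal cubes.

The original description leaves two details implicit. For an empty cell we allow either $\xi^Q=0$ or $\xi^Q=-\infty$. As in GP-EI, the report is a sampled point of largest posterior mean, that is, it maximizes $\mu^Q(x_i)$ over pairs with $x_i\in Q$.

**Theorem 3.** *Let $\nu>1$, $d\ge1$ and $B,R>0$. Let the noise be conditionally $\mathcal N(0,R^2)$ when the first coordinate of the query is at least $1/2$, and zero otherwise. For every large $T$ there is $f$ with $\|f\|\le B$ such that, with probability $1-o(1)$, Improved-GP-EI satisfies*
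$$R_T\ge c\,T^{\frac{d(2d+3)+2\nu}{d(2d+4)+4\nu}}(\ln T)^{-3/2}.$$

This noise satisfies the assumptions of Tran-The et al. (2022). The exponent equals $(1+q)/2$, which is the exponent in their Theorem 2. Comparing it with their upper bound for GP-EI shows that partitioning makes the worst-case regret polynomially *larger* whenever $2\nu(d-1)>d(d+3)$.

### 3.3 Proof Sketch for Theorem 1

The objective has a quadratic peak just inside a corner, and a distant plateau whose height is lower by order $\gamma_T/\sqrt T$. The proof has three steps.

**Fixing the scale.** The plateau keeps the acquisition value at order at least $a_t\asymp\gamma_t/\sqrt t$. Most queries near the peak then lie within distance of order $r_t=\sqrt{a_t}$ from it.

**Reducing to affine regression.** The Gaussian tail of EI forces the algorithm to learn the Hessian near the peak to precision $1/(\omega_t\sqrt{\ln t})$. At scale $r_t$, this makes the posterior asymptotically that of an affine regression. The smoothness condition enters here.

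**Finding a blind spot.** Up to a small offset, all the data lie on one side of the peak. The regression variance therefore has a nonzero gradient there, which the gradient of the mean is too small to cancel. So a small ball around the peak contains no stationary point of EI in any round from a fixed $t_0$ to $T$.

Appendices A and B give the complete proof, and Appendix C proves Theorem 2.

### 3.4 Proof Sketch for Theorem 3

On a nearly flat function, the algorithm gives every cell about $T^{1-q}$ observations. Some noisy cell then has a spurious posterior mean of about $T^{-(1-q)/2}$, which beats a slightly lower true peak. Appendix D gives the complete proof.

## 4 Related works

Bull (2011) established rates for noise-free EI. Noisy upper bounds were given by Wang and de Freitas (2014) and Tran-The et al. (2022) in the RKHS setting, and by J. Wang et al. (2025) in the Bayesian setting. S. Wang et al. (2026) obtain simple regret $\tilde O(\gamma_T/\sqrt T)$ for another EI variant that returns a sampled point. Our Lemma 4 refines an acquisition inequality of Bull. Lemma 5 is a counting version of the telescoping argument of Tran-The et al.

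Scarlett et al. (2017) proved the Matérn minimax lower bound using bump functions, and Ma and Scarlett (2026) give a $\tilde\Omega(\sqrt{T\gamma_T})$ bound for general kernels. The Matérn rate is attainable up to logarithms (Li and Scarlett, 2022). We know of no earlier lower bound above this rate for the reported regret of either algorithm studied here.

Two algorithm-specific results are closest to ours. At the same exploration scale, Wang and Zhang (2026) prove a bound of order $\sqrt{T\gamma_T}\,\gamma_T^{\nu/(2\nu+d)}$ for GP-UCB. They also count queries with a local log-determinant. Their bound is smaller than $\gamma_T\sqrt T$ and concerns the sum over queries.

H. Wang et al. (2026) bound the best query of noise-free Thompson sampling from below, for $\nu=5/2$ and $d=1$. The idea of letting a plateau compete with a peak near the boundary appears in their work. Their mechanism is the overshoot of posterior samples, and it costs a factor $\sqrt{\ln T}$.

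The blind spot reflects the classical preference of regression designs for extreme points (Kiefer and Wolfowitz, 1960). Theorem 3 exploits the optimizer's curse (Smith and Winkler, 2006). The partition, and the counting facts at the start of Appendix D, are due to Janz et al. (2020). For the growth of $\gamma_t$, see Vakili et al. (2021) and Janz et al. (2026). We include a short proof because we need a local version.

## 5 Conclusion

Neither regret bound of Tran-The et al. (2022) admits a better exponent in the generality in which it is stated. For smooth Matérn kernels, GP-EI can fail to make even one query that beats its guarantee.

As is usual for worst-case bounds, our objectives depend on $T$. We do not determine the worst-case reported regret of GP-EI for $\nu<2+d/2$ or for the squared exponential kernel. We also leave open whether Theorem 3 holds for identically distributed noise.

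# Supplementary Material

## A Auxiliary Lemmas

### A.1 The Matérn space

Scaling the Fourier transform shows that, for a fixed $g\in C_c^\infty$ and $0<r\le1$,
$$\|g((\cdot-x_0)/r)\|\le C_g\,r^{-\nu}.\tag{5}$$
Let $d_\nu$ be the dimension of the space of polynomials of degree at most $\lfloor\nu\rfloor$.

**Lemma 2.** *Let $U$ be a ball of radius $r$.*

*(a) There is a linear map $P$ from $H$ to these polynomials such that $|\nabla^m(u-Pu)|\le Cr^{\nu-m}\|u\|$ on $U$ for all integers $0\le m<\nu$.*

*(b) For any $j$, the matrix of $k_j$ at $n$ points of $U$ is a sum $G_1+G_2$ of positive semidefinite matrices with $\operatorname{rank}G_1\le d_\nu$ and $\operatorname{tr}G_2\le Cnr^{2\nu}$. In particular, this matrix $G$ satisfies*
$$\ln\det(\mathrm I+G/\lambda)\le d_\nu\ln(1+\operatorname{tr}G/\lambda)+Cnr^{2\nu}.\tag{6}$$

*Proof.* Split $u=u_{\rm lo}+u_{\rm hi}$ at frequency $1/r$. By Cauchy–Schwarz, $\|\nabla^mu_{\rm hi}\|_\infty\le Cr^{\nu-m}\|u\|$ for $m<\nu$. The same bound holds for $u_{\rm lo}$ with $m=\lfloor\nu\rfloor+1$. Taking $Pu$ to be the Taylor polynomial of $u_{\rm lo}$ at the centre of $U$ proves (a).

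The functionals $u\mapsto Pu(x)$ span a space of dimension at most $d_\nu$. Since $\|u\|\le\|u\|_j$, evaluation at any $x\in U$ lies within $Cr^\nu$ of this space in the dual norm of $\|\cdot\|_j$. Orthogonal projection onto the space gives (b). ∎

**Lemma 3.** *Let $Q$ be a cube of side $w\le1$, and suppose $nw^{2\nu}\ge1$.*

*(a) Any $n$ points of $Q$ have information gain at most $C\ln(1+n)+C(nw^{2\nu})^{d/(2\nu+d)}$.*

*(b) After at most $n$ queries, placed anywhere, $\max_Q\sigma\ge c(w^d/n)^{\nu/(2\nu+d)}$.*

*Consequently, $\gamma_t\asymp\omega_t^2\asymp t^{d/(2\nu+d)}$.*

*Proof.* Divide $Q$ into $m^d$ equal cubes. Projecting onto the sum of their spaces from Lemma 2(b) shows that the eigenvalues of the kernel matrix after the largest $d_\nu m^d$ sum to at most $Cn(w/m)^{2\nu}$. Hence the $j$th eigenvalue is at most $Cnw^{2\nu}j^{-1-2\nu/d}$ for $j\ge2d_\nu$. Part (a) follows because $\int_0^\infty\ln(1+x^{-1-2\nu/d})\,dx<\infty$.

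For (b), take $m=\lceil(nw^{2\nu})^{1/(2\nu+d)}\rceil$. Some open subcube contains at most $n/m^d$ queries. By (5), a bump of height one in that subcube has squared posterior norm at most $C(m/w)^{2\nu}+Cn/m^d$. Now apply (1).

With $w=1$, part (a) bounds $\gamma_t$ from above. Part (b) and (3), applied to queries of maximal variance, bound it from below. ∎

### A.2 The acquisition function

Write $s_t=\omega_t\sigma_t$. Let $A_t$ be the maximal acquisition value in round $t$, and let $\tilde x_t$ attain the incumbent. By Lemma 1, there is a constant $\beta$, uniform over $\|f\|\le B$, such that with probability at least $1-\delta/4$,
$$\|\mu_t-f\|_t\le\beta\omega_t\quad\text{and hence}\quad|\mu_t-f|\le\beta s_t\qquad\text{for all }t.\tag{7}$$
The rest of Appendix A, and Appendices B and C, work on this event. We often use that $s_t\le Cs_i$ when $t/2<i\le t$.

**Lemma 4.** *For $t\ge2$:*

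*(a) $|\xi_t-f^*|+\Delta(\tilde x_t)+s_t(\tilde x_t)\le C_1A_t$ for a constant $C_1$.*

*(b) If $x\in\mathcal X$ and $y\ge\Delta(x)+A_t$, then $s_t(x)\le Cy/\sqrt{\ln(2+y/A_t)}$.*

*(c) $c\omega_t/\sqrt t\le A_t\le C\omega_t$.*

*Proof.* Evaluating the acquisition function at $\tilde x_t$ gives $A_t\ge\phi(0)s_t(\tilde x_t)$. This proves the lower bound in (c). With (7), it also gives $\xi_t\le f^*+CA_t$. The upper bound in (c) follows from (4) and (7).

For (b), put $s=s_t(x)$ and $v=y/s$. Then $\mu_t(x)-\xi_t\ge-Cy-\beta s$, so $A_t\ge s\,\tau(-Cv-\beta)$. By (4),
$$1\le y/A_t\le Cv\,e^{Cv^2}.$$
Thus $v\ge c$ and $\ln(2+y/A_t)\le Cv^2$, which is (b).

At a maximizer $x^*$, part (b) and (4) give
$$f^*-\xi_t\le\mu_t(x^*)-\xi_t+\beta s_t(x^*)\le CA_t.$$
Finally, $\Delta(\tilde x_t)\le f^*-\xi_t+\beta s_t(\tilde x_t)\le CA_t$. ∎

For a given $t\ge 2$, let $\underline A_t=\min_{t/2<i\le t}A_i$. The rounds in $(t/2,t]$ are partitioned into the classes
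$$I(y)=\{i\in(t/2,t]:\ y\le\Delta(x_i)+A_i<2y\},\qquad y=2^j\underline A_t,\quad j=0,1,\dots$$
Put $L(y)=\ln(2+y/\underline A_t)$. By Lemma 4(c), only $O(\ln t)$ classes are nonempty. Each of these has $y\le C\omega_t$ and $L(y)\le C\ln t$.

**Lemma 5.** *All but at most $C$ rounds $i\in I(y)$ satisfy $s_i(x_i)\ge cy/\sqrt{L(y)}$.*

*Proof.* Let $c_1=1/(4C_1+4)$. Call $i\in I(y)$ exceptional if $s:=s_i(x_i)<c_2y/\sqrt{L(y)}$, where $c_2$ is a sufficiently small constant.

An exceptional round has $A_i>c_1y$. Otherwise,
$$\mu_i(x_i)-\xi_i\le-\Delta(x_i)+C_1A_i+\beta s\le-y+(C_1+1)A_i+\beta s\le-y/2 .$$
Then (4) would give $A_i\le se^{-y^2/(8s^2)}\le ye^{-L(y)}<\underline A_t$, which is impossible.

Now let $j<i$ both be exceptional. By (4), $\mu_i(x_i)-\xi_i\ge A_i-s_i(x_i)$. Also $\xi_i\ge\mu_i(x_j)$ and $s_i(x_j)\le Cc_2y$. Together with (7), these give
$$f(x_i)-f(x_j)\ge c_1y-Cc_2y\ge c_1y/2 .$$
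Since $0\le\Delta(x_i)<2y$ on $I(y)$, at most $1+4/c_1$ rounds are exceptional. ∎

## B Proof of Theorem 1

### B.1 The hard functions

If $\nu>2+d/2$, set $p=\infty$, $1/p=0$ and $g=0$. If $\nu=2+d/2$, let $p\ge4\nu$ be an even integer and set $g(x)=|x-\mathbf 1|^p$, where $\mathbf 1=(1,\dots,1)$. Define $\kappa\in[0,1/2]$ and $a_t$ by
$$\kappa=\frac{\nu d}{p(2\nu+d)},\qquad a_t^{1-\kappa}=t^{-\frac{\nu-d/2}{2\nu+d}}\asymp\frac{\gamma_t}{\sqrt t}.$$
It suffices to prove $\min_{t\le T}\Delta(x_t)\ge ca_T$, since in the critical case $p$ can be taken as large as we wish. Put
$$r_t=\sqrt{a_t},\qquad N_t=(\omega_t/a_t)^2,\qquad \ell_t=(\omega_t\ln t)^{-1/(\nu-2)},\qquad\eta_t=(\ln t)^{-1/2}.$$

Up to logarithms, $\ell_t^2$ is $t^{-d/((\nu-2)(2\nu+d))}$. We also have the identity
$$(\nu-d/2)(\nu-2)-d=\nu(\nu-2-d/2).$$
Either its right side is positive, or it is zero and $\kappa>0$. In both cases,
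$$r_t\le t^{-c}\ell_t\qquad\text{for large }t.\tag{8}$$

For $\theta\in\mathcal X$ with $|\theta|\le1/8$, define on $\mathcal X$
$$f_\theta(x)=-c_0\Big[\chi(2x)\,|x-\theta|^2+\big(1-\chi(2x)\big)\big(a_T+g(x)\big)\Big].$$
Extend $f_\theta$ by multiplying this formula by a fixed smooth cutoff equal to one near $\mathcal X$. For small $c_0$ we have $\|f_\theta\|\le B$, uniformly in $\theta$ and $T$. The unique maximizer is $\theta$, and
$$\Delta(x)\ge c_0\min\{|x-\theta|^2,\ a_T+g(x)\},\qquad \Delta(x)=c_0|x-\theta|^2\ \text{ if }|x-\theta|\le1/8.\tag{9}$$
Below, $f=f_\theta$, the round $t\le T$ is large, and all constants are uniform in $\theta$ and $T$.

**Lemma 6.** *If $c_0$ is small enough, then $\underline A_t\asymp a_t$.*

*Proof.* Let $t/2<i\le t$. Apply Lemma 3(b) to the subcube of side $a_i^{1/p}/4$ at the corner $\mathbf 1$. It contains a point $x$ with $s_i(x)\ge ca_i^{1-\kappa}a_i^\kappa=ca_i$, and $\Delta(x)\le Cc_0a_i$ there. Lemma 4(b) gives $ca_i\le C(c_0a_i+A_i)$, with constants independent of $c_0$. We fix $c_0$ small enough to conclude that $A_i\ge ca_i$.

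By (9), the queries in $I(y)$ lie in two cubes of side $w=\min\{1,Cy^{1/p}\}$. Since $y\ge ca_t\ge c/t$, we have $tw^{2\nu}\ge c\sqrt t$. So (3) and Lemma 3(a) give
$$\sum_{i\in I(y)}\sigma_i^2(x_i)\le C\gamma_ty^{2\kappa}.$$
As $\gamma_t\omega_t^2\asymp ta_t^{2-2\kappa}$, Lemma 5 yields $|I(y)|\le C+CtL(y)(a_t/y)^{2-2\kappa}$. Summing over the nonempty classes,
$$t/2\le C\ln t+Ct(a_t/\underline A_t)^{2-2\kappa}.$$
Hence $\underline A_t\le Ca_t$. ∎

### B.2 The posterior near the maximizer

For a given $t$, define vectors in $\mathbb R^{d+1}$, with coordinates indexed by $0,\dots,d$:
$$F(x)=\big(1,\ (x-\theta)/r_t\big),\qquad Ju=\big(u(\theta),\ r_t\nabla u(\theta)\big).$$
Thus $F(x)^\top Ju$ is the first-order Taylor polynomial of $u$ at $\theta$.

**Lemma 7.** *We have $\xi_t\ge f^*-Ca_t$, and $\sigma_t(x)\le CN_t^{-1/2}$ for $x\in\mathcal X$ with $|x-\theta|\le r_t$. For every $u\in H$,*
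$$\sup_{|x-\theta|\le\ell_t}|\nabla^2u(x)|\le\frac{C\eta_t}{\omega_t}\|u\|_t,\qquad |Ju|\le\frac{C}{\sqrt{N_t}}\|u\|_t.\tag{10}$$

*Proof.* By Lemma 6, choose $i\in(t/2,t]$ with $A_i\le Ca_t$. Lemma 4(a) and (7) give $\xi_t\ge\mu_t(\tilde x_i)\ge f^*-Ca_t$. Lemma 4(b) in round $i$, with $y=Ca_t$, gives the bound on $\sigma_t$.

Now take $y=C\ell_t^2$ in Lemma 4(b). By (8), $\ln(y/A_i)\ge c\ln t$. Hence $\sigma_t\le C\eta_t\ell_t^2/\omega_t$ on $\mathcal X\cap U$, where $U$ is the ball of radius $\ell_t$ about $\theta$.

Let $\|u\|_t\le1$, and take $P$ from Lemma 2 for this ball. Since $\ell_t^{\nu-2}=1/(\omega_t\ln t)$, equation (1) gives $|Pu|\le C\eta_t\ell_t^2/\omega_t$ on $\mathcal X\cap U$. This set contains an orthant of $U$. After rescaling, equivalence of norms on polynomials gives $|\nabla^2Pu|\le C\eta_t/\omega_t$ on $U$. Lemma 2(a) with $m=2$ completes the first bound in (10).

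For the second bound, $|u|\le CN_t^{-1/2}$ at $\theta$ and at the $d$ points obtained by adding $r_t$ to one coordinate of $\theta$. The Taylor remainder at those points is at most $Cr_t^2/\omega_t=CN_t^{-1/2}$. ∎

**Lemma 8.** $\displaystyle\sum_{i<t:\ |x_i-\theta|\le\ell_t}|F(x_i)|^3\le CN_t$.

*Proof.* Suppose that $n\ge1$ rounds of $I(y)$ have $|x_i-\theta|\le\ell_t$, and let $j$ be the first of them. By (9), their queries lie in a ball of radius $r=\min\{\ell_t,\sqrt{2y/c_0}\}$. This radius satisfies
$$r^\nu\le C\ell_t^{\nu-2}y=Cy/(\omega_t\ln t).$$
Each of these queries has $\Delta(x_i)+A_j\le4y$, so Lemma 4(b) gives $\sigma_j(x_i)\le Cy/\omega_t$.

Put $X=n(y/\omega_t)^2$. Lemma 5 bounds the sum of the $n$ variances $\sigma_i^2(x_i)$ from below, while (3) and (6) bound it from above:
$$\frac{c\,(X-C)}{L(y)}\le C\ln(1+CX)+\frac{CX}{\ln^2t}.$$
Since $L(y)\le C\ln t$, the last term can be absorbed on the left. Using $\ln(1+CX)\le C\sqrt X$, we obtain $X\le CL(y)^2$.

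For $m\in\{0,3\}$, summing over the dyadic values of $y$ gives
$$\sum_{t/2<i\le t:\ |x_i-\theta|\le\ell_t}|x_i-\theta|^m\le C\omega_t^2\sum_yL(y)^2y^{m/2-2}\le C\omega_t^2a_t^{m/2-2}.$$
The right side is comparable to a positive power of $t$, and $\ell_t$ is decreasing. Summing over the blocks that end at $t,\lfloor t/2\rfloor,\dots$ therefore changes only the constant. The boundedly many initial rounds contribute $O(1)$. Finally, $\omega_t^2a_t^{m/2-2}=N_tr_t^m$. ∎

For $v\in\mathbb R^{d+1}$, define a test function and a local design matrix:
$$\psi_v(x)=\chi\Big(\frac{x-\theta}{\ell_t}\Big)v^\top F(x),\qquad V=\frac1{\lambda N_t}\sum_{i<t}\chi\Big(\frac{x_i-\theta}{\ell_t}\Big)F(x_i)F(x_i)^\top .$$
For each $t$, the function $\psi_v$ is deterministic. The exponential supermartingale inequality and a union bound show that, with probability at least $1-\delta/4$,
$$\frac1{\sqrt{N_t}}\Big|\sum_{i<t}\psi_v(x_i)\epsilon_i\Big|\le\frac{R^2}{2N_t}\sum_{i<t}\psi_v(x_i)^2+\ln\frac{8(d+1)t^2}\delta\tag{11}$$
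for all $t\ge2$ and all coordinate vectors $v$. We now work on this event as well.

**Lemma 9.** *We have $c\,\mathrm I\preceq V\preceq C\,\mathrm I$ and $\|\psi_v\|_t\le C\sqrt{N_t}\,|v|$. For all $u\in H$ and all $v$,*
$$\big|\langle u,\psi_v\rangle_t-N_t\,v^\top VJu\big|\le C\eta_t\sqrt{N_t}\,|v|\,\|u\|_t.\tag{12}$$
*Moreover, $|\nabla(\mu_t-f)(x)|\le C\eta_tr_t$ whenever $|x-\theta|\le r_t$.*

*Proof.* By (5) and (8),
$$\|\psi_v\|\le C|v|\,\ell_t^{1-\nu}/r_t=C|v|\sqrt{N_t}\,(r_t/\ell_t)\ln t\le C\eta_t\sqrt{N_t}\,|v|.\tag{13}$$
Lemma 8 gives $V\preceq C\,\mathrm I$. Since $J\psi_v=v$ and $\chi^2\le\chi$, equations (10) and (13) give
$$c|v|^2\le N_t^{-1}\|\psi_v\|_t^2\le C\eta_t^2|v|^2+v^\top Vv .$$
This proves the first two claims.

On the support of $\psi_v$, (10) implies
$$|u(x)-F(x)^\top Ju|\le C\eta_tN_t^{-1/2}|F(x)|^2\,\|u\|_t.$$
Substitute this into the data term of $\langle u,\psi_v\rangle_t$ and use Lemma 8. Bounding the prior term by (13) gives (12).

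Finally, let $u=\mu_t-f$ and let $v$ be a coordinate vector. By (2), (11) and (13), $|\langle u,\psi_v\rangle_t|\le C\sqrt{N_t}\ln t$. Then (7), (12) and $V\succeq c\,\mathrm I$ yield
$$|Ju|\le C(\ln t+\eta_t\omega_t)/\sqrt{N_t}\le C\eta_ta_t.$$
Thus $|\nabla u(\theta)|\le C\eta_tr_t$. By (7) and (10), $|\nabla^2u|\le C\eta_t$ on the ball in question, which completes the proof. ∎

### B.3 The blind spot

**Lemma 10.** *There are constants $\varepsilon\in(0,1/8)$ and $t_0$ with the following property. If $|\theta|\le\varepsilon r_T$ and $t_0\le t\le T$, then $x_t$ is not a point of $(0,1)^d$ within distance $\varepsilon r_T$ of $\theta$.*

*Proof.* Suppose that $x_t$ is such a point. Recall that $r_T\le r_t$. The constants below do not depend on $\varepsilon$.

Let $e_0=(1,0,\dots,0)$. Lemma 7, and (1) tested with $\psi_{e_0}$, give $\sigma_t(x_t)\asymp N_t^{-1/2}$. Equivalently, $s_t(x_t)\asymp a_t$. By (7) and Lemma 7,
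$$z:=\frac{\mu_t(x_t)-\xi_t}{s_t(x_t)}\le C.$$
The acquisition function is stationary at the interior point $x_t$, so
$$\Phi(z)\nabla\mu_t(x_t)+\phi(z)\,\omega_t\nabla\sigma_t(x_t)=0.$$
The ratio $\Phi/\phi$ is bounded on $(-\infty,C]$. By (9) and Lemma 9,
$$\omega_t|\nabla\sigma_t(x_t)|\le C|\nabla\mu_t(x_t)|\le C(\varepsilon+\eta_t)r_t.\tag{14}$$

Take $u=k_t(x_t,\cdot)$ and $w=N_tJu$. Then
$$\|u\|_t=\sigma_t(x_t),\qquad u(x_t)=\sigma_t^2(x_t),\qquad\nabla u(x_t)=\sigma_t(x_t)\nabla\sigma_t(x_t).$$
Use (14), and use (10) to move from $x_t$ to $\theta$. Since $\sqrt{N_t}\,r_t^2=\omega_t$, we obtain, for small $\varepsilon$,
$$|w_j|\le C(\varepsilon+\eta_t)\quad(1\le j\le d),\qquad w_0=N_t\sigma_t^2(x_t)+O(\varepsilon)\ge c .$$
By the reproducing property, $\langle u,\psi_v\rangle_t=v^\top F(x_t)$. So (12) gives $|Vw-e_0|\le C(\varepsilon+\eta_t)$. Coordinate $1$ of this inequality, with the bounds on $w$ and $V$, yields
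$$|V_{10}|\le C(\varepsilon+\eta_t).\tag{15}$$

Let $z_i$ be the first coordinate of $(x_i-\theta)/r_t$, and let $\pi_i=\chi((x_i-\theta)/\ell_t)/(\lambda N_t)$. Then
$$V_{00}=\sum_{i<t}\pi_i,\qquad V_{10}=\sum_{i<t}\pi_iz_i,\qquad V_{11}=\sum_{i<t}\pi_iz_i^2.$$
Every query lies in $\mathcal X$, so $z_i\ge-\varepsilon$ and $|z_i|\le z_i+2\varepsilon$. Thus (15) implies $\sum\pi_i|z_i|\le C(\varepsilon+\eta_t)$. By Lemmas 8 and 9 and Cauchy–Schwarz,
$$c\le V_{11}^2\le\Big(\sum\pi_i|z_i|\Big)\Big(\sum\pi_i|z_i|^3\Big)\le C(\varepsilon+\eta_t).$$
This is a contradiction when $\varepsilon$ is small and $t_0$ is large. ∎

### B.4 The first rounds

Let $M=\lceil4t_0/\delta\rceil$, $\varrho=\varepsilon r_T/(3M\sqrt d)$, and $\theta_j=3j\varrho\mathbf 1$ for $1\le j\le M$. The closed balls of radius $\varrho$ about these points are disjoint and lie in $(0,1)^d$. Also $|\theta_j|\le\varepsilon r_T$.

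Run the algorithm on $f_0$, the function with $\theta=0$. For some $j$, the first $t_0$ queries hit the $j$th ball with probability at most $t_0/M\le\delta/4$.

On $\mathcal X$ we have $|f_{\theta_j}-f_0|\le Cr_T$. The Kullback–Leibler divergence between the two laws of the first $t_0$ rounds is therefore at most $Ct_0r_T^2/R^2$, which tends to zero. By Pinsker's inequality, the hitting probability under $f_{\theta_j}$ is at most $\delta/2$ for large $T$.

Take $f=f_{\theta_j}$. With probability at least $1-\delta$, events (7) and (11) hold and the first $t_0$ queries miss the ball. By Lemma 10, all later queries up to $T$ miss it too. Then (9) gives
$$\Delta(x_t)\ge c_0\min\{\varrho^2,a_T\}\ge ca_T\qquad\text{for every }t\le T.$$
Each reported point is one of these queries, so $R_T\ge cTa_T$. ∎

## C Proof of Theorem 2

Consider the classes $I(y)$ for $t=T$. Lemma 5 and (3) give $|I(y)|\le C+C\gamma_T\omega_T^2L(y)/y^2$. Summing over the nonempty classes,
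$$T/2\le C\ln T+C\gamma_T\omega_T^2/\underline A_T^2 .$$
Put $h=T^{-1/(2\nu+d)}$. It follows that some $i\in(T/2,T]$ has $A_i\le C\omega_ih^\nu$. By Lemma 4(b), $\sigma_i(x^*)\le Ch^\nu$ at the interior maximizer $x^*$.

If no earlier query lies within distance $r\le1$ of $x^*$, then (1) and (5) give $\sigma_i(x^*)\ge cr^\nu$. So some query lies within $Ch$ of $x^*$.

Since $\alpha<\nu$, Cauchy–Schwarz gives $\int|\zeta|^\alpha|\hat f(\zeta)|\,d\zeta\le CB$. If $\alpha\le1$, then $f$ is $\alpha$-Hölder. If $1<\alpha\le2$, then $\nabla f$ is $(\alpha-1)$-Hölder and vanishes at $x^*$. In both cases $\Delta(x)\le C|x-x^*|^\alpha$, so this query has regret at most $Ch^\alpha$. ∎

## D Proof of Theorem 3

Put
$$n=T^{1-q},\qquad\overline n=n\ln^3T,\qquad\underline n=n/\ln^3T,\qquad\vartheta=\overline n^{-1/2}.$$
Note that $n^{1+bd}=T$. Take $f(x)=c_3\vartheta\,\chi(4x)$, where $c_3\in(0,1)$ is small enough that $\|f\|<\vartheta/4$. For large $T$ this norm is at most $B$.

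### D.1 Counting cells

A cell can split only if its capacity is at most $T+1$. Hence there are $T^{O(1)}$ possible cells, in $O(\ln T)$ generations. Cells of one generation are congruent.

Every current cell has $n_Q\le\mathrm{cap}(Q)+C$. Indeed, the excess $n_Q+1-\mathrm{cap}(Q)$ is at most $1$ initially, and at most $0$ for a cell that survives a round. Passing from $Q$ to a child in the next round increases it by at most $1-(2^{1/b}-1)\,\mathrm{cap}(Q)$. This is positive in only boundedly many generations.

Since $1/b\le2\nu$, (6) shows that the observations a cell holds during its lifetime have information gain $O(\ln T)$. By Lemma 1 and a union bound, with probability $1-o(1)$, every current cell in every round satisfies
$$\|\mu^Q\|\le C\sqrt{\ln T},\qquad|\mu^Q-f|\le C\sqrt{\ln T}\,\sigma^Q .\tag{16}$$
We work on this event.

A point lies in at most $2^d$ cells with disjoint interiors. So at most $C\min\{w^{-d},Tw^{1/b}\}$ cells of side $w$ are ever split. Summing over generations, only $O(T^q)$ cells are ever current.

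### D.2 Balancing the observations

Let $m_t$ be the largest value of $\sigma^Q(x)$ over current cells $Q$ and points $x\in Q$. Let $Q_t$ be the cell that proposes $x_t$.

If every current cell held more than $Kn$ observations, each would have capacity at least $Kn/2$. There would then be at least $(Kn/2)^{bd}$ cells, and $\sum_Qn_Q\ge(K/2)^{1+bd}T$. For a large constant $K$ this exceeds $2^dT$, which is impossible. Since $\sigma^Q\ge c(1+n_Q)^{-1/2}$, we always have
$$m_t\ge cn^{-1/2}.\tag{17}$$

We prove by induction on the round that:

1. no cell of capacity above $\overline n$ has been split, and every current cell has $n_Q\le2\overline n$;
2. $\sigma^{Q_t}(x_t)\ge m_t/2$.

Statement 1 holds initially. Suppose that it holds in round $t$. Since $0\le f\le\vartheta$, equations (16) and (17) give $|\mu^Q(x)-\xi^Q|\le C\sqrt{\ln T}\,m_t=o(\omega m_t)$ in every nonempty cell. The acquisition value there is therefore
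$$\omega\big(\phi(0)\sigma^Q(x)+o(m_t)\big).$$
In an empty cell, $\sigma^Q=1$ and the acquisition value is at least $\omega\phi(0)$. This proves statement 2 for round $t$.

By statement 2, (17) and (3), each cell has so far proposed at most $Cn\ln T$ queries. A current cell of capacity above $\overline n$ belongs to the finest generation created so far. It meets at most $3^d$ cells of each generation up to its own. Hence it holds at most $Cn\ln^2T<\overline n-1$ observations and is not split. All other cells, and their children, hold at most $\overline n+C$ observations. This proves statement 1 for the next round.

Summing (3) over all cells now gives
$$\sum_{t\le T}m_t^2\le CT^q\ln T=CT\ln T/n.$$
So $m_t^2\le\ln^2T/n$ in all but $O(T/\ln T)$ rounds. Call such rounds *balanced*.

In a balanced round, every current cell has $\underline n\le n_Q\le2\overline n$. Its generation lies between the first with capacity at least $\underline n/2$ and the first with capacity above $\overline n$. This is a deterministic range of $M=O(\ln\ln T)$ generations, whose cells have diameter at most $T^{-c}$.

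### D.3 A cell with a large noise average

Choose, before the run, $T^c$ nested chains $Q^1\supset\dots\supset Q^M$ of possible cells, with one cell from each of these generations. We choose their top cells to be disjoint and contained in the noisy half of $\mathcal X$. In a balanced round, each chain contains a current cell.

With $Q^{M+1}=\emptyset$, the sets $Q^j\setminus Q^{j+1}$ from all the chains are disjoint. We may generate the noise by assigning an independent i.i.d. $\mathcal N(0,R^2)$ sequence to each set, and reading its next term whenever that set is queried. Call a set *good* if the partial sums $S_i$ of its sequence satisfy
$$S_i\ge\vartheta\Big(i-\frac{\underline n}{2M}\Big)\qquad\text{for all }0\le i\le2\overline n .$$

Let $W$ be a standard Brownian motion and put $e=\underline n/(2\sqrt2M\overline n)$. By scaling, a set is good with probability at least
$$\mathbb P\big(RW_s-\sqrt2\,s\ge-e\ \text{ for all }s\le1\big).$$
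Without the drift, this probability is at least $ce$ by the reflection principle. The Cameron–Martin formula and Cauchy–Schwarz then give the lower bound $ce^2\ge(\ln T)^{-13}$ with the drift.

All the sets of one chain are thus good with probability at least $(\ln T)^{-13M}=T^{-o(1)}$. The chains are independent, so with probability $1-o(1)$ this happens for some chain. In every balanced round, the current cell $Q$ of that chain satisfies
$$\sum_{i<t:\ x_i\in Q}\epsilon_i\ge\vartheta\,(n_Q-\underline n/2)\ge\vartheta n_Q/2 .\tag{18}$$

### D.4 The reported point

Fix $u\in H$ that equals $1$ on $\mathcal X$. The objective vanishes on the cell $Q$ in (18). Equation (2) for this cell, together with (16), gives
$$\sum_{i<t:\ x_i\in Q}\mu^Q(x_i)=\sum_{i<t:\ x_i\in Q}\epsilon_i-\lambda\langle\mu^Q,u\rangle\ge\frac{\vartheta n_Q}2-C\sqrt{\ln T}\ge\frac{\vartheta n_Q}4 .$$
So some sampled point has posterior mean at least $\vartheta/4$.

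In a balanced round, any current cell $Q'$ that meets the support of $f$ contains only noise-free observations. Its posterior mean is then a ridge fit to exact values of $f$, so $|\mu^{Q'}|\le\|\mu^{Q'}\|\le\|f\|<\vartheta/4$.

The reported point therefore lies outside the support of $f$ in every balanced round. Hence
$$R_T\ge(1-o(1))\,c_3\vartheta T\ge c\,T^{(1+q)/2}(\ln T)^{-3/2}.\qquad∎$$
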